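# WHEN BIFURCATIONS ACCUMULATE: OPTIMAL RATES FOR LEARNING THE EQUILIBRIUM CORRESPONDENCE OF A LARGE GAUSSIAN GAME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a zero-sum game of fixed size, $T$ noisy payoff queries resolve the equilibrium correspondence at the scale $T^{-1/2}$. We show that large random games obey a different law. Let the $n\times n$ payoff matrix have independent standard Gaussian entries, let the query noise be Gaussian with fixed variance $\sigma^2$, and suppose $n^2\ll T\ll n^5/\log^3 n$. For a tolerance $0\le\tau=o(n^{-1/2})$, put $\nu=\sigma^2n^2/T$ and $\gamma=\tau\sqrt n$. The optimal Hausdorff error for learning the set of all $\tau$-equilibria has order $\nu^{1/2}(\nu+\gamma)^{-1/6}$. Uniform sampling attains this order with probability tending to one, and every adaptive learner incurs it with probability bounded away from zero. In particular, locating the exact equilibrium within $\ell_1$ distance $\delta$ takes $\Theta(\sigma^2n^2/\delta^3)$ queries when $(\log n)/n\ll\delta\ll1$. Tolerance begins to help at the scale $\sigma^2n^{3/2}/T$. The estimator is an explicit polytope and uses no known base game.

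## 1 INTRODUCTION

How many simulations does it take to learn how a game is played? Anonymous (2027) showed that this question differs from that of finding one profile with small exploitability. Near a game whose equilibrium set bifurcates, the exact set cannot be estimated uniformly, and tolerance acts as a statistical resolution with critical scale $T^{-1/2}$. The matching bounds in that work fix the number of actions, assume a known base game, and use a deterministic design. Growing action sets, unknown centers and matching adaptive bounds were left open.

We treat these three questions together for games with independent Gaussian payoffs. Such a game has a unique equilibrium, but many of its actions are close to entering or leaving the support. Estimation error crosses many bifurcations at once, and their combined effect changes the exponent. For $n^2\ll T\ll n^5/\log^3n$ and $\tau=o(n^{-1/2})$, Theorem 1 identifies the optimal order of the Hausdorff error as

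$$\min\left\{\Big(\frac{\sigma^2n^2}{T}\Big)^{1/3},\ \Big(\frac{\sigma^2n^2}{T}\Big)^{1/2}(\tau\sqrt n)^{-1/6}\right\}.\tag{1.1}$$

The upper and lower bounds differ by a constant factor, and the lower bound allows arbitrary adaptive querying.

A heuristic, not used in the proofs, explains the exponents. The equilibrium solves a square linear system with many small singular values. A displacement of size $\theta$ changes the status of about $n\theta$ actions, which suppresses the $n\theta$ smallest singular values. The remaining ones amplify payoff noise of size $\epsilon$ by $\theta^{-1/2}$. The balance $\theta=\epsilon\theta^{-1/2}$ gives $\theta=\epsilon^{2/3}$. A positive tolerance imposes its own cutoff $(\tau\sqrt n)^{1/3}$, which gives the second term of (1.1).

**Relation to prior theory.** A single Gaussian game is well understood. Berg & Engel (1998) predicted its strategy weights, Cosson & Massoulié (2026) proved that its value has order $1/n$, and Zhou (2026) proved limit laws for the value, support size and weights. The one-game estimates in Appendix A overlap with these results and are included in the form needed here.

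Several ideas come from elsewhere. A cubic relation between suboptimality and distance was proposed for random optimization problems by Aldous & Percus (2003). Amplification of perturbations by nearly singular interaction matrices is familiar in ecology (Biroli et al., 2018). Our two-game calculation is a Kac–Rice formula; Ros et al. (2023) use formulas of this kind to count ecological equilibria. One step of the lower bound adapts the rotation argument of Kindler & O'Donnell (2012).

**Scope.** The upper bound is an average-case statement for square Gaussian games and Gaussian noise. We do not treat budgets of order $n^5/\log^3n$ or larger, and we do not determine the best adaptive constant. The lower bound holds with probability tending to one at small tolerances, and with constant probability in general.

Table 1: Closest results on learning equilibria from noisy payoffs.

| Work | Established object | Distinction here |
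|---|---|---|
| Anonymous (2027) | Local minimax limit at a known base game of fixed size | Growing size, no base game, matching adaptive bound |
| Liu et al. (2023) | Limit laws and confidence sets for fixed linear programs | Dimension changes the exponent |
| Areyan Viqueira et al. (2020) | Inclusions between approximate-equilibrium sets at different tolerances | Optimal Hausdorff error at one tolerance, including zero |
| Maiti et al. (2023); Jiang & Zhang (2026) | Instance-dependent guarantees for one equilibrium | Explicit rate for the whole set in a Gaussian game |

## 2 Experiment and the Optimal Rate

Let $\mathcal Z=\Delta_n\times\Delta_n$, with distance $\|x-x'\|_1+\|y-y'\|_1$ and induced Hausdorff distance $d_{\rm H}$. The row player maximizes. Define

$$g_A(x,y)=\max_i(Ay)_i-\min_j(A^\top x)_j,\qquad \mathcal E_\tau(A)=\{(x,y)\in\mathcal Z:g_A(x,y)\le\tau\}.$$

A *Gaussian game* has independent $\mathcal N(0,1)$ entries. A learner makes $T$ queries to an unknown Gaussian game $A$. Each query selects an entry, possibly at random and depending on the past, and returns it plus independent $\mathcal N(0,\sigma^2)$ noise. The learner then reports a measurable nonempty compact set $\widehat C\subseteq\mathcal Z$.

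All limits are as $n\to\infty$ with $\sigma>0$ fixed, and *w.h.p.* means with probability tending to one. The letters $c,C$ denote positive absolute constants that may change between occurrences. The norm $\|\cdot\|$ is the Euclidean or operator norm. A sequence $\mu=\mu_n$ is *admissible* if $\mu\to0$ and $n\mu/\log n\to\infty$. Set

$$\nu=\frac{\sigma^2n^2}{T},\qquad\gamma=\tau\sqrt n,\qquad\mathfrak r=\frac{\nu^{1/2}}{(\nu+\gamma)^{1/6}}.$$

**Theorem 1 (Optimal Hausdorff rate).** *Suppose that $\nu^{1/3}$ is admissible, that is, $n^2\ll T\ll n^5/\log^3n$, and that $0\le\gamma\to0$.*

*(a) Let $\widehat A$ contain the means of $\lfloor T/n^2\rfloor$ observations of each entry. Then w.h.p.*
$$d_{\rm H}\big(\mathcal E_\tau(\widehat A),\mathcal E_\tau(A)\big)\le C\mathfrak r.$$
*If $\gamma=o(\nu)$, this distance divided by $(12\pi\nu)^{1/3}$ tends to one in probability.*

*(b) Every sequence of adaptive learners satisfies*
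$$\liminf_n\mathbb P\Big(d_{\rm H}\big(\widehat C,\mathcal E_\tau(A)\big)\ge c\,\mathfrak r\Big)\ge c.$$
*If $\gamma\le c\nu$, the probability tends to one.*

The error therefore has the same order as for the exact equilibrium until $\tau$ reaches $\sigma^2n^{3/2}/T$, and it decreases as $\tau^{-1/6}$ afterwards. Taking $\tau=0$ gives the query complexity.

**Corollary 2 (Cubic query complexity).** *Let $\delta$ be admissible. With $\lceil C\sigma^2n^2/\delta^3\rceil$ queries, the equilibrium of a Gaussian game can be located within distance $\delta$ w.h.p. With at most $c\sigma^2n^2/\delta^3$ queries, every adaptive learner fails to do so w.h.p.*

## 3 Displacement of the Exact Equilibrium

Almost every matrix has a unique equilibrium $(x,y)$. Its supports $I,J$ have a common size $k$, and all unused actions are strictly suboptimal (see Cosson & Massoulié, 2026, Proposition 2.1). Write $v$ for the value. The *margins* of the $2n$ actions are the coordinates of

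$$\mathfrak m=\big(nx+\sqrt n\,(v\mathbf 1-Ay),\ \ ny+\sqrt n\,(A^\top x-v\mathbf 1)\big).$$

An action with small margin is close to changing status.

For $0<\rho<1$, a *$\rho$-correlated pair* is $(A,A')$ with $A'=\rho A+\epsilon Z$, where $A,Z$ are independent Gaussian games and $\epsilon^2=1-\rho^2$. Primes denote quantities of $A'$. An action *switches* if it is used in exactly one of the two equilibria.

**Theorem 3 (Displacement law).** *Let $(A,A')$ be $\rho$-correlated, and suppose that $\theta=(3\pi\epsilon^2/2)^{1/3}$ is admissible.*

*(a) The empirical distribution of the coordinates of $n(x'-x)/\theta$ converges in probability, in quadratic Wasserstein distance, to $\frac12\delta_0+\frac12\mathcal N(0,2\pi)$. In particular, $\|x'-x\|_1/\theta\to1$ and $\sqrt n\|x'-x\|/\theta\to\sqrt\pi$ in probability. The same holds for $y$.*

*(b) W.h.p. the set $F$ of switching actions satisfies $|F|\le Cn\theta$ and $\sum_{l\in F}(\mathfrak m_l^2+\mathfrak m_l'^2)\le Cn\theta^3$.*

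*Proof sketch.* We use the two equilibria as coordinates for the two matrices. Up to polynomial factors, their joint density is bounded by an expression that factorizes over actions. Its logarithm is at most a negative multiple of $n\theta$ unless both strategies turn through an angle close to $\theta$. Appendix B gives the proof. □

## 4 Stability at Positive Resolution

**Theorem 4 (Radius and local Lipschitz constant).** *Let $A$ be a Gaussian game and let $\mu$ be admissible.*

*(a) W.h.p., whenever $\tau\sqrt n\le\mu^3$, every point of $\mathcal E_\tau(A)$ is within $C\mu$ of the equilibrium.*

*(b) Let $\tau\sqrt n=\mu^3$ and fix $L\ge1$. There is a constant $C_L$ such that, w.h.p., all matrices $A_1,A_2$ with $\|A_i-A\|\le L\sqrt n\mu^2$ satisfy*
$$d_{\rm H}\big(\mathcal E_\tau(A_1),\mathcal E_\tau(A_2)\big)\le C_L\frac{\|A_1-A_2\|}{\sqrt n\,\mu}.$$

*Proof sketch.* Up to a remainder of small Gaussian width, the displacement of an approximate equilibrium lies in one of $e^{O(n\mu)}$ random subspaces of dimension $O(n\mu)$. A long vector in any of them would give negative weight to an action of small margin. This bounds the radius. The same bound controls the dual certificate for projection onto $\mathcal E_\tau$, which gives (b). Appendix C contains the proof, and Appendix D deduces Theorem 1(a). □

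## 5 Why Adaptive Querying Does Not Change the Rate

We give the learner a large constant multiple of $T/n^2$ observations of every entry, and we disclose any entry that it queries more often. Only a small fraction of the entries is disclosed.

The small singular directions of a preliminary estimate define a Gaussian statistic $\chi$ of the unknown payoffs. This statistic is spread over so many entries that most of its variance survives the disclosures. An accurate estimate of the equilibrium would nearly determine $\chi$, apart from the effect of switching actions. By Theorem 3(b), there are too few possible switching sets to account for the remaining uncertainty. This proves the bound at small tolerances.

At larger tolerances, resampling a coarser version of $\chi$ moves the equilibrium by more than the radius of $\mathcal E_\tau$. We divide this resampling into short rotations. Theorem 4(b) shows that a constant fraction of them move the set by a proportional amount. It also shows that one rotation can be imitated using only undisclosed entries. Appendix E gives both arguments.

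## 6 Conclusion

For square Gaussian games, with $n^2\ll T\ll n^5/\log^3n$ and $\tau=o(n^{-1/2})$, the equilibrium correspondence is learned at the rate (1.1), and adaptivity can improve only the constant. Other payoff distributions, the best adaptive constant, and larger budgets remain open.

## AI USE AND REPRODUCIBILITY STATEMENT

This paper was written by an AI model. Full proofs appear in Appendices A–E. They have not been machine-checked, and no claim rests on numerical experiments.

## APPENDIX ROADMAP AND THEOREM DEPENDENCIES

| Block | Mathematical role | Uses | Main result |
|---|---|---|---|
| A | Gaussian tools and equilibrium coordinates | | Common lemmas |
| B | Joint density of two equilibria | A | Theorem 3 |
| C | Geometry of approximate equilibria | A | Theorem 4 |
| D | Uniform sampling | B, C | Theorem 1(a) |
| E | Adaptive lower bound | A–C | Theorem 1(b) |

## A Gaussian Preliminaries and Equilibrium Coordinates

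### A.1 Standard estimates

For a bounded set $S$ and a standard Gaussian vector $\mathsf g$, put $\operatorname{wd}(S)=\mathbb E\sup_{a\in S}|\langle\mathsf g,a\rangle|$ and $\operatorname{rad}(S)=\sup_{a\in S}\|a\|$. We write $P_V$ for orthogonal projection onto $V$, and $a_+,a_-\ge0$ for the positive and negative parts of a vector. Let $G$ be an $m\times q$ standard Gaussian matrix.

**(G1)** With probability at least $1-2e^{-t^2/2}$, all unit vectors $a$ satisfy $\big|\|Ga\|-\sqrt m\big|\le\sqrt q+t$ (Davidson & Szarek, 2001).

**(G2)** If $S$ consists of unit vectors and $m$ is large, then $\inf_{a\in S}\|(Ga)_-\|\ge\sqrt m/2-\operatorname{wd}(S)$ with probability at least $1-e^{-cm}$. This follows from the min–max inequality of Gordon (1985) and Gaussian concentration, because $\mathbb E\max_{b\ge0,\|b\|=1}\langle\mathsf g,b\rangle\sim\sqrt{m/2}$.

**(G3)** If $q=m$ and $j\le m/2$, the $j$th smallest singular value of $G$ lies in $[cj/\sqrt m,Cj/\sqrt m]$ with probability at least $1-Ce^{-cj^2}$ (Szarek, 1991).

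**(G4)** If $O$ is a Haar orthogonal $m\times m$ matrix and $p\ge1$, then with probability at least $1-e^{-p}$,
$$\sup_{a\in S,\,b\in S'}|\langle a,Ob\rangle|\le\frac C{\sqrt m}\Big(\operatorname{wd}(S)\operatorname{rad}(S')+\operatorname{rad}(S)\operatorname{wd}(S')+\sqrt p\operatorname{rad}(S)\operatorname{rad}(S')\Big).$$
Indeed, the inequality of Chevet (1978) and Gaussian concentration give this bound in $L^p$ for $G/\sqrt m$. In the polar decomposition $G=O|G|$, the factors are independent and $\mathbb E|G|$ is a multiple of the identity of order $\sqrt m$. Jensen's inequality transfers the bound to $O$, as in Marcus & Pisier (1981), and Markov's inequality gives the tail.

We also use the Sudakov–Fernique bound $\operatorname{wd}(\mathsf LS)\le\|\mathsf L\|\operatorname{wd}(S)$. By the inequality of Anderson (1955), the centered Gaussian measure of a symmetric convex set cannot increase when the mean is shifted or the covariance is enlarged.

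**Lemma A.1 (The value).** *For a $\rho$-correlated pair, $\mathbb Ev^2\le C/n^2$ and $\mathbb E(v-v')^2\le C(1-\rho)/n^2$.*

*Proof.* For unit $a$ and $L>0$ we have $|\langle\mathsf g,a\rangle|\le L\|a\|_1+\|(|\mathsf g|-L\mathbf 1)_+\|$. Hence the unit vectors with $\|a\|_1\le c\sqrt n$ have width at most $\sqrt n/10$ if $c$ is small. By (G1) and (G2), outside probability $Ce^{-cn}$, we have $\|A\|\le3\sqrt n$, and every $p\in\Delta_n$ with $\|p\|\ge C/\sqrt n$ satisfies
$$\min\{\|(A^\top p)_-\|,\|(Ap)_+\|\}\ge\sqrt n\|p\|/3.$$
Suppose $v\ge0$. Then $(A^\top x)_-=0$, so $\|x\|\le C/\sqrt n$. Next, $\|(Ay)_+\|\le v\sqrt n\le\|A^\top x\|\le C$, so $\|y\|\le C/\sqrt n$. The case $v\le0$ is symmetric. Thus $\mathbb E\|x\|^2\|y\|^2\le C/n^2$.

The value is Lipschitz, has gradient $xy^\top$ almost everywhere (Mills, 1956), and has mean zero by the symmetry $A\mapsto-A^\top$. Its Hermite expansion gives $\mathbb Ev^2\le\mathbb E\|\nabla v\|_{\rm F}^2$ and $\mathbb E(v-v')^2\le2(1-\rho)\mathbb E\|\nabla v\|_{\rm F}^2$. □

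### A.2 The equilibrium as a coordinate

Put
$$B=A-v\mathbf 1\mathbf 1^\top,\quad u=x/\|x\|,\quad w=y/\|y\|,\quad s=-Bw,\quad r=B^\top u,$$
and $\omega=(I,J,u,w,s,r)$. The vectors $u,w$ range over the positive parts of the unit spheres of $\mathbb R^I,\mathbb R^J$, and $s,r$ range over the positive orthants of $\mathbb R^{I^c},\mathbb R^{J^c}$. Let $d\omega$ be the resulting product of counting, surface and Lebesgue measures, with $|I|=|J|\ge1$. Given $\omega$, let $dB$ be Lebesgue measure on the affine space $\{B:Bw=-s,\ B^\top u=r\}$.

Set $E_I=\mathbb R^I\cap u^\perp$ and $E_J=\mathbb R^J\cap w^\perp$. The block $B_{IJ}$ has null vectors $u$ and $w$, so it is determined by its restriction $\mathsf G:E_J\to E_I$.

Let $\varphi$ be the standard Gaussian density, and let $\varphi_q$ be the joint density of two standard Gaussian arrays with entrywise correlation $q$. Define measures
$$\mathbb Q=(\det\mathsf G)^2\varphi(B)\,dB\,d\omega,\qquad\mathbb Q_\rho=(\det\mathsf G)^2(\det\mathsf G')^2\varphi_\rho(B,B')\,dB\,dB'\,d\omega\,d\omega'.$$

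**Lemma A.2 (Transfer).** *Events in $(\omega,B)$ of $\mathbb Q$-mass $o(1)$ have probability $o(1)$ for a Gaussian game. The same holds for $\mathbb Q_\rho$ and a $\rho$-correlated pair, and after adjoining independent randomness.*

*Proof.* Almost every $A$ corresponds to exactly one triple $(v,\omega,B)$, and every triple describes a game with the indicated equilibrium. We compute the Jacobian on the block $I\times J$, in orthonormal bases ending in $u$ and $w$.

Differentiate $B_{IJ}w=0$ and $u^\top B_{IJ}=0$. The variation of $B_{IJ}$ has last column $-\mathsf G\,dw$, last row $-du^\top\mathsf G$, and corner zero. The corner of the variation of $A_{IJ}$ is $\|u\|_1\|w\|_1dv$. On the other blocks, the change of coordinates is an isometry once $u,w,v$ are fixed. Therefore
$$dA=\|u\|_1\|w\|_1(\det\mathsf G)^2\,dB\,d\omega\,dv.$$

Let $\Lambda=\mathbf 1^\top B\mathbf 1/n=\mathbf 1^\top A\mathbf 1/n-nv$. Then $\int\varphi(B+v\mathbf 1\mathbf 1^\top)\,dv=\varphi(B)/(n\varphi(\Lambda))$. Since $\|u\|_1\|w\|_1\le n$, the true law of $(\omega,B)$ has density at most $1/\varphi(\Lambda)$ with respect to $\mathbb Q$. For pairs, the corresponding bound is
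$$\frac1{\varphi_\rho(\Lambda,\Lambda')}\le2\pi\exp\Big(\frac{(\Lambda-\Lambda')^2}{2(1-\rho^2)}+\frac{\Lambda\Lambda'}{1+\rho}\Big).$$
Both bounds are tight under the true law by Lemma A.1, which proves the claim. □

**Lemma A.3 (Structure under $\mathbb Q$).** *The mass of $\mathbb Q$ is at most $2$. Under $\mathbb Q$, conditionally on $\omega$, we may write $\mathsf G=O_1\Sigma O_2$ with $\Sigma$ diagonal, $O_1,O_2$ Haar, and all three independent. The restriction of $B_{I^cJ}$ to $E_J$ is an independent standard Gaussian matrix.*

*For admissible $\mu$, the following hold outside $\mathbb Q$-mass $o(1)$, and hence w.h.p.*

*(i) $|k-n/2|\le\sqrt{n\log n}$, $\ \|x\|,\|y\|\asymp n^{-1/2}$, and $\sum_jw_j^4\le C/n$.*

*(ii) At least $n\mu/10$ rows in $I$ have margin at most $\mu$, and $\sum_le^{-\mathfrak m_l/\mu}\le Cn\mu$. The family*
$$\mathcal S(\mu)=\Big\{F\subseteq[2n]:\sum_{l\in F}\mathfrak m_l\le n\mu^2\Big\}$$
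*has at most $e^{Cn\mu}$ members, each of size at most $Cn\mu$.*

*(iii) For $\log n\le j\le k-1$, the $j$th smallest singular value of $\mathsf G$ lies in $[cj/\sqrt n,Cj/\sqrt n]$. The span $U(\mu)\subseteq E_I$ of the left singular vectors for the $\lceil n\mu\rceil$ smallest singular values satisfies $\max_i\|P_{U(\mu)}e_i\|^2\le C\mu$.*

*Proof.* Given $\omega$, the matrix $B$ equals $ur^\top-sw^\top$ plus an element of $u^\perp\otimes w^\perp$. That element is standard Gaussian, reweighted by $(\det\mathsf G)^2$. This gives the conditional structure.

For an $m\times m$ Gaussian matrix, $(\det G)^2$ is a product of independent variables $\chi^2_1,\dots,\chi_m^2$. Hence
$$\mathbb E(\det G)^2=m!,\qquad\mathbb E(\det G)^4=m!\,(m+2)!/2.\tag{A.1}$$
The $\omega$-marginal of $\mathbb Q$ therefore has density $(2\pi)^{-n+1/2}(k-1)!\,e^{-(\|s\|^2+\|r\|^2)/2}$.

For comparison, take independent standard Gaussian vectors $\mathsf g,\mathsf h\in\mathbb R^n$. On the event that they have equally many positive coordinates, set
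$$(u,s,w,r)=(\mathsf g_+/\|\mathsf g_+\|,\ \mathsf g_-,\ \mathsf h_+/\|\mathsf h_+\|,\ \mathsf h_-).$$
This has density $(2\pi)^{-n}a_k^2e^{-(\|s\|^2+\|r\|^2)/2}$, where $a_k=\int_0^\infty R^{k-1}e^{-R^2/2}dR$. Since $a_ka_{k+1}=\sqrt{\pi/2}\,(k-1)!$, the ratio of the two densities is $2a_{k+1}/a_k\le2\sqrt n$. The mass of $\mathbb Q$ is thus at most $2\sqrt n\binom{2n}n4^{-n}\le2$.

It now suffices to prove (i) and (ii) for $(\mathsf g,\mathsf h)$ with failure probability $o(n^{-1/2})$. Hoeffding's and Chebyshev's inequalities give (i). They also show that each margin is between one and three times the absolute value of the corresponding Gaussian coordinate. Chernoff's inequality then gives the first two claims of (ii). Consequently
$$|\mathcal S(\mu)|\le e^{n\mu}\prod_l(1+e^{-\mathfrak m_l/\mu})\le e^{Cn\mu}.$$
The family is closed under taking subsets, so $2^{|F|}\le|\mathcal S(\mu)|$ for each member $F$.

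By (A.1) and Cauchy–Schwarz, an event of Gaussian probability $p$ has probability at most $n\sqrt p$ under the reweighted law of $\mathsf G$. So (G1) and (G3) give the singular-value bounds. The last claim follows from (G4) with $p=n\mu$ and a union bound over $i$. □

## B Proof of the Displacement Law

Let $K=n/2$. Restrict $\mathbb Q_\rho$ to the event that $\|B\|,\|B'\|\le n$ and $|k-K|,|k'-K|\le\sqrt{n\log n}$, which holds w.h.p. Admissibility gives $\epsilon^2\ge n^{-3}$ and $\epsilon=o(\theta)$. Define angles in $(0,\pi/2]$, almost everywhere, by
$$a=\langle u,u'\rangle=\cos\alpha,\quad b=\langle w,w'\rangle=\cos\beta,\quad\rho a=\cos\bar\alpha,\quad\rho b=\cos\bar\beta.$$
Then $\max\{\alpha,\epsilon\}\le\bar\alpha\le\alpha+2\epsilon$, and likewise for $\beta$. Put
$$\eta=\rho\,\frac{\sin\alpha\sin\beta}{\sin\bar\alpha\sin\bar\beta},\qquad\text{so that}\qquad(\rho/\eta)^2=(1+\epsilon^2\cot^2\alpha)(1+\epsilon^2\cot^2\beta).\tag{B.1}$$

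### B.1 The joint density

**Lemma B.1.** *The $(\omega,\omega')$-marginal of the restricted measure has density at most*
$$n^CK^{k+k'}e^{-2K}\,\varphi_{\rho b}(s,s')\,\varphi_{\rho a}(r,r')\exp\Big(-\frac{\eta^2(t_1+t_2)^2}{2(1-\eta^2)}\Big),\tag{B.2}$$
*where*
$$t_1=\sqrt{\frac{1+\rho ab}2}\,\frac{\langle u',s\rangle+\langle u,s'\rangle}{\sin\alpha\sin\bar\beta},\qquad t_2=\sqrt{\frac{1+\rho ab}2}\,\frac{\langle w',r\rangle+\langle w,r'\rangle}{\sin\beta\sin\bar\alpha}.$$

*Proof.* Fix $\omega,\omega'$ and let $(B,B')$ have density $\varphi_\rho$. The marginal is the product of two factors. The first is the density $f$ of the linear constraints $Bw=-s$, $B^\top u=r$ and their primed versions. The second is the conditional expectation of $(\det\mathsf G)^2(\det\mathsf G')^2$ on the restricted event.

*Determinants.* Choose $(k-2)$-dimensional subspaces of $\mathbb R^I\cap\{u,u'\}^\perp$ and $\mathbb R^J\cap\{w,w'\}^\perp$. The compression $G$ of $B$ to these subspaces is standard Gaussian and independent of the constraints. The matrix $\mathsf G$ adds one row and one column to it, so
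$$|\det\mathsf G|\le n|\det G|+n^2\|\operatorname{adj}G\|_{\rm F}.$$
By (A.1) and Cauchy–Schwarz, the second factor is at most $n^Ck!\,k'!$. Stirling's formula bounds this by $n^CK^{k+k'}e^{-2K}$.

*Constraints.* The pairs $(Bw,B'w')$ and $(B^\top u,B'^\top u')$ have densities $\varphi_{\rho b}$ and $\varphi_{\rho a}$. Their components orthogonal to $\operatorname{span}(u,u')$ and $\operatorname{span}(w,w')$, respectively, are independent of each other and of the remaining variables
$$\Xi_0^\pm=u^\top Bw\pm u'^\top B'w',\quad\Xi_1^\pm=u'^\top Bw\pm u^\top B'w',\quad\Xi_2^\pm=u^\top Bw'\pm u'^\top B'w.$$
The variables $\Xi_0^\pm$ belong to both pairs and are constrained to vanish. The two sign classes are independent. Within a class, every variance is $2(1\pm\rho ab)$, and the covariances for the index pairs $01$, $02$, $12$ are $2(a\pm\rho b)$, $2(b\pm\rho a)$, $2(ab\pm\rho)$.

Given $\Xi_0^\pm$, the variables $\Xi_1^\pm,\Xi_2^\pm$ therefore have correlation $\pm\eta$ and variances
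$$\frac{2\sin^2\alpha\sin^2\bar\beta}{1\pm\rho ab},\qquad\frac{2\sin^2\beta\sin^2\bar\alpha}{1\pm\rho ab}.$$
At the constrained point, the standardized values in the plus class are $-t_1$ and $t_2$. Call those in the minus class $t_3,t_4$. The four inner products in $t_1,t_2$ are nonnegative and the minus variances are at least as large, so $|t_3|\le t_1$ and $|t_4|\le t_2$.

The density of $(u^\top Bw,u'^\top B'w')$ at zero is at least $1/(2\pi)$. Dividing each conditional bivariate density by the product of its marginals gives
$$f\le\frac{2\pi\,\varphi_{\rho b}(s,s')\varphi_{\rho a}(r,r')}{1-\eta^2}\exp\Big(-\frac{\eta^2\sum_{i=1}^4t_i^2+2\eta(t_1t_2+t_3t_4)}{2(1-\eta^2)}\Big).$$
Since $\eta^2(t_3^2+t_4^2)+2\eta t_3t_4\ge-2\eta(1-\eta)t_1t_2$, the numerator in the exponent is at least $\eta^2(t_1+t_2)^2$. Finally, $1-\eta^2\ge\epsilon^2\ge n^{-3}$. □

### B.2 Factorization over actions

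For $\ell>-1$, let
$$H(\ell)=\int_0^\infty\!\!\int_0^\infty e^{-(p^2+q^2)/2-\ell pq}\,dp\,dq.$$
Direct integration gives $H(-\cos\phi)=(\pi-\phi)/\sin\phi$, $H(1)=1$, $H'(1)=-1/3$ and $H(\infty)=0$.

Partition $(0,\pi/2]^2$ into geometric cells on which each of $\alpha,\beta$ varies by a factor $1+n^{-20}$.

**Lemma B.2.** *For $0\le\ell\le n$, the restricted mass of the cell containing $(\alpha,\beta)$ is at most $n^C\alpha\beta\,e^{n\Psi}$, where, with a uniform $o(1)$,*
$$\Psi=\Big(\frac12-o(1)\Big)\log\frac\eta\rho+\frac{\ell^2(1-\eta^2)}{2\eta^2(1+\rho ab)}-\frac{\alpha+\beta+\bar\alpha+\bar\beta}{2\pi}+\frac{H(\ell)}\pi\Big(\sqrt{\alpha\bar\beta}+\sqrt{\bar\alpha\beta}\Big).$$

*Proof.* We have $\langle u',s\rangle+\langle u,s'\rangle=\langle u'-u,s-s'\rangle\le Cn\sin\alpha$, and similarly for columns. Thus $t_1,t_2\le Cn/\epsilon$. Since $\epsilon^2\ge n^{-3}$, freezing the angle parameters in (B.2) at one point of the cell changes that expression by a bounded factor.

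Next use
$$-\frac{\eta^2t^2}{2(1-\eta^2)}\le\frac{(1-\eta^2)\lambda^2}{2\eta^2}-\lambda t,\qquad t=t_1+t_2,\quad\lambda=\ell\sqrt{\frac n{1+\rho ab}}.$$
The constant on the right is $n$ times the second term of $\Psi$.

To replace spheres by orthants, put $X=Ru$ and $X'=R'u'$, where $|R-\sqrt K|\le n^{-20}$ and $|R'-R|\le n^{-20}\sin\alpha$. On this window,
$$\frac{\|X\|^2+\|X'\|^2-2a\langle X,X'\rangle}{2\sin^2\alpha}=K+O(1).$$
Also $dX\,dX'=R^{k-1}R'^{k'-1}dR\,dR'\,du\,du'$. Integrating over the window absorbs the factor $K^{(k+k')/2}e^{-K}$ at a cost $n^C/\sin\alpha$.

Now drop the restrictions on norms and angles. The row integral factorizes, and row $i$ has integrand
$$\frac1{2\pi\sin\bar\beta}\exp\Big(-\frac{X_i^2+X_i'^2-2aX_iX_i'}{2\sin^2\alpha}-\frac{s_i^2+s_i'^2-2\rho b\,s_is_i'}{2\sin^2\bar\beta}-\ell\,\frac{X_i's_i+X_is_i'}{\sin\alpha\sin\bar\beta}\Big).\tag{B.3}$$
Exactly one of $X_i,s_i$ and one of $X_i',s_i'$ is positive. With $\zeta=(\sin\alpha/\sin\bar\beta)^{1/2}$, the integrals for a row used in both games, in neither, or in one specified game are
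$$\zeta^2\,\frac{\pi-\alpha}{2\pi},\qquad\frac{\pi-\bar\beta}{2\pi},\qquad\zeta\,\frac{H(\ell)\sqrt{\sin\alpha\sin\bar\beta}}{2\pi}.\tag{B.4}$$
The powers of $\zeta$ multiply to $\zeta^{k+k'}$. Columns are treated in the same way, with $(\beta,\bar\alpha)$ in place of $(\alpha,\bar\beta)$. The two players have equal support sizes, so these prefactors combine to $(\eta/\rho)^{(k+k')/2}$.

Two powers of $\eta/\rho\le n^3\sin\alpha\sin\beta$ turn the cost $n^C/(\sin\alpha\sin\beta)$ into $n^C\alpha\beta$. The remaining powers give the first term of $\Psi$. Summing the rest of (B.4) over all row patterns gives at most
$$\Big(1-\frac{\alpha+\bar\beta}{2\pi}+\frac{H(\ell)}\pi\sqrt{\alpha\bar\beta}\Big)^n.$$
The analogous column bound and $1+t\le e^t$ finish the proof. □

### B.3 Locating the angles

**Lemma B.3.** *For every $\delta>0$ there is $c_\delta>0$ such that, for large $n$, $\inf_{0\le\ell\le n}\Psi\le-c_\delta\theta$ whenever $|\alpha/\theta-1|+|\beta/\theta-1|\ge\delta$.*

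*Proof.* It suffices to show that any sequence of such angles has a subsequence on which $\limsup\Psi/\theta<0$ for some fixed $\ell$. There are three cases.

Suppose $\min(\alpha,\beta)=o(\theta)$, and take $\ell=0$. By (B.1), the first term of $\Psi/\theta$ tends to $-\infty$. The last term of $\Psi$ is at most $\sqrt{\bar\alpha\bar\beta}=o(\theta+\bar\alpha+\bar\beta)$, so the negative terms absorb it.

Suppose $\min(\alpha,\beta)/\theta$ is bounded below and $\max(\alpha,\beta)/\theta\to\infty$. Fix $\ell$ with $H(\ell)\le1/2$. The first two terms of $\Psi$ are $O(\theta)$, and the last two sum to at most $-(\alpha+\beta)/(4\pi)$.

Otherwise we may assume $(\alpha,\beta)/\theta\to(\alpha_0,\beta_0)\in(0,\infty)^2\setminus\{(1,1)\}$. Using $\epsilon^2=2\theta^3/(3\pi)$ in (B.1), we get
$$\frac{\pi\Psi}\theta\longrightarrow\frac{\ell^2-1}6\big(\alpha_0^{-2}+\beta_0^{-2}\big)-\alpha_0-\beta_0+2H(\ell)\sqrt{\alpha_0\beta_0}.\tag{B.5}$$
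At $\ell=1$ this equals $-(\sqrt{\alpha_0}-\sqrt{\beta_0})^2$. If $\alpha_0=\beta_0\ne1$, its derivative at $\ell=1$ is $\frac23(\alpha_0^{-2}-\alpha_0)\ne0$. In both cases some $\ell$ makes it negative. □

*Proof of Theorem 3.* The sum of $\alpha\beta$ over all cells is at most $n^C$, and $n\theta\gg\log n$. Lemmas A.2, B.2 and B.3 therefore show that $\alpha,\beta=(1+o(1))\theta$ w.h.p.

On the remaining cells take $\ell=1$, so that $\Psi=o(\theta)$ by (B.5). Apply the proof of Lemma B.2 to an event concerning the rows. Its mass is at most $e^{o(n\theta)}$ times its largest probability, over these cells, under the following product law. Rows are independent, their types have probabilities proportional to (B.4) without the powers of $\zeta$, and their conditional densities are proportional to (B.3). It therefore suffices to prove each conclusion under this law with failure probability exponentially small in $n\theta$.

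A row switches with probability $O(\theta)$. In that case its two positive variables, divided by $\theta$, are uniformly subgaussian. An exponential moment bound gives, outside probability $e^{-n\theta}$,
$$\sum_{i\text{ switching}}\Big(1+\frac{X_i^2+X_i'^2+s_i^2+s_i'^2}{\theta^2}\Big)\le Cn\theta.$$
By Lemma A.3(i), $\mathfrak m_i\le C(X_i+s_i)$ w.h.p., and likewise with primes. Together with the column version, this proves (b).

With probability $\frac12+o(1)$, a row has $X_i=X_i'=0$. With probability $\frac12+o(1)$, the pair $(X_i,X_i')$ is standard Gaussian with correlation $\cos\alpha$, conditioned to be positive. Thus $(X_i'-X_i)/\theta$ is uniformly subgaussian and converges in law to $\frac12\delta_0+\frac12\mathcal N(0,1)$.

By Bernstein's inequality, the empirical distribution of these variables is within any fixed Wasserstein distance of that limit, except with probability exponentially small in $n$. In the same sense, $\|X\|_1/n\to(2\pi)^{-1/2}$, $\|X\|\le C\sqrt n$ and $\mathbf 1^\top(X'-X)/(n\theta)\to0$. Since $x=X/\|X\|_1$ and $x'=X'/\|X'\|_1$,
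$$\Big\|\frac{n(x'-x)}\theta-\sqrt{2\pi}\,\frac{X'-X}\theta\Big\|=o(\sqrt n).$$
This proves (a). □

## C Geometry of Approximate Equilibria

### C.1 A relaxed equilibrium set

In Appendices C and D we identify $(x,y)$ with $z=\sqrt n(x,y)\in\mathsf Z:=\sqrt n\,\mathcal Z$. The distance between two profiles is at most $\sqrt2$ times the Euclidean distance between their scaled versions. Define the skew-symmetric matrix
$$\mathsf K_A=\frac1{\sqrt n}\begin{pmatrix}0&-A\\A^\top&0\end{pmatrix},\qquad\text{so that}\qquad\sqrt n\,g_A(x,y)=\max_{\zeta\in\mathsf Z}\langle\mathsf K_A\zeta,z\rangle.$$
Write $\equiv$ for equality up to a vector that is constant on each player's block. Such vectors are orthogonal to $\mathsf Z-\mathsf Z$.

Choose an equilibrium $z_A$, and let $\mathsf s_A=(v\mathbf 1-Ay,A^\top x-v\mathbf 1)$ be its slack. Then $\mathsf K_Az_A\equiv\mathsf s_A\ge0$, $\langle z_A,\mathsf s_A\rangle=0$ and $\mathfrak m=\sqrt n(z_A+\mathsf s_A)$.

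Let $\mathcal N_A(\mu)$ be the set of $z\in\mathsf Z$ for which there are $\mathsf s\ge0$ and $e$ with
$$\mathsf K_Az\equiv\mathsf s+e,\qquad\|e\|\le\mu^2,\qquad\Gamma_A(z,\mathsf s):=\langle z_A,\mathsf s\rangle+\langle\mathsf s_A,z\rangle\le\mu^3.\tag{C.1}$$
Whenever the first relation holds, skew-symmetry gives
$$\Gamma_A(z,\mathsf s)=\langle z,\mathsf s\rangle+\langle z-z_A,e\rangle.\tag{C.2}$$

Two consequences will be used. First, $\mathcal E_\tau(A)\subseteq\mathcal N_A(\mu)$ if $\tau\sqrt n\le\mu^3$: take $e=0$ and obtain $\mathsf s$ by subtracting the blockwise minima from $\mathsf K_Az$. Second, contracting $(z,\mathsf s)$ toward $(z_A,\mathsf s_A)$ by a factor $h\in[0,1]$ multiplies both $e$ and $\Gamma_A$ by $h$.

**Proposition C.1 (Radius and width).** *Let $A$ be a Gaussian game and $\mu$ admissible. Given $A$, let $\mathsf g\in\mathbb R^{2n}$ be centered Gaussian with covariance at most the identity. There is an absolute constant $C_0\ge1$ such that, w.h.p., every $z\in\mathcal N_A(\mu)$ satisfies*
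$$\|z-z_A\|\le C_0\mu,\qquad|\langle\mathsf g,z-z_A\rangle|\le C_0\sqrt n\,\mu^{3/2}.$$

*Proof.* By Anderson's inequality we may take $\mathsf g$ standard. The set $\mathcal N_A(\mu)$ depends only on $B$, so we work under $\mathbb Q$, conditionally on $\omega$ and $\Sigma$ satisfying Lemma A.3. By symmetry it suffices to treat the row block $p$ of $z$.

*Step 1: the active equations.* The column block of (C.1) reads $B^\top p/\sqrt n=\mathsf s_2+e_2+\lambda\mathbf 1$ for a scalar $\lambda$. Pairing with $w$, and using the bound on $\Gamma_A$ and $\|w\|_1\asymp\sqrt n$, gives $\sqrt n|\lambda|\le C\mu^2$. Let $b=(p_{I^c},\mathsf s_{2,J})\ge0$. Projection onto $E_J$ yields
$$\frac{\mathsf G^\top P_{E_I}p}{\sqrt n}=\mathsf Lb+e',\qquad\mathsf Lb:=P_{E_J}\Big(b_J-\frac{B_{I^cJ}^\top b_{I^c}}{\sqrt n}\Big),\qquad\|e'\|\le C\mu^2.\tag{C.3}$$
Moreover, $\sum_l\mathfrak m_lb_l\le\sqrt n\mu^3$. The map $\mathsf L$ is independent of $O_1,O_2$, and $\|\mathsf L\|\le C$ w.h.p.

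*Step 2: large and small coordinates.* Split $b=b^\sharp+b^\flat$, where $b^\sharp$ retains the coordinates exceeding $\mu/\sqrt n$. The support $F$ of $b^\sharp$ belongs to $\mathcal S(\mu)$, and $b^\flat$ belongs to
$$\mathcal B=\Big\{b:0\le b_l\le\mu/\sqrt n,\ \sum_l\mathfrak m_lb_l\le\sqrt n\mu^3\Big\}.$$
For $b\in\mathcal B$ and any vector $a$, the inequality $t_+\le e^t$ gives
$$\langle a,b\rangle\le\sqrt n\mu^2+\frac\mu{\sqrt n}\sum_le^{a_l-\mathfrak m_l/\mu}.$$
Take first $a=|\mathsf g|$ and then $a=\mathbf 1$. Lemma A.3(ii) gives $\operatorname{wd}(\mathcal B)\le C\sqrt n\mu^2$ and $\|b\|_1\le C\sqrt n\mu^2$. Hence $\operatorname{rad}(\mathcal B)\le C\mu^{3/2}$. The set
$$\mathcal K=\mathsf L\mathcal B+\{e'\in E_J:\|e'\|\le C\mu^2\}$$
obeys the same width and radius bounds.

*Step 3: truncated inversion.* Let $\mathsf R$ invert $\mathsf G^\top/\sqrt n$ on all but its $\lceil n\mu\rceil$ smallest singular directions, and vanish on those. Lemma A.3(iii) gives $\|\mathsf R\|\le C/\mu$ and $\|\mathsf R\|_{\rm F}^2\le Cn/\mu$. By (C.3),
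$$p_I=tu+\xi+\xi',\qquad t=\langle p,u\rangle\ge0,\quad\xi\in V_F:=U(\mu)+\mathsf R\mathsf L\,\mathbb R^F,\quad\xi'\in\mathsf R\mathcal K.$$
For a linear map $\mathsf M$ independent of $O_2$, apply (G4) to $O_2$ with exponent $n\mu$. W.h.p.,
$$\sup_{\xi'\in\mathsf R\mathcal K}\|\mathsf M\xi'\|\le C\big(n^{-1/2}\mu^{3/2}\|\mathsf{MR}\|_{\rm F}+\mu^2\|\mathsf{MR}\|\big).\tag{C.4}$$
Taking $\mathsf M$ to be the identity gives $\|\xi'\|\le C\mu$.

*Step 4: nonnegativity.* Let $L$ be a large absolute constant. Using Lemma A.3(ii) at scale $11L\mu$, choose from $\omega$ a set $F_0\subseteq I$ of $m=\lceil Ln\mu\rceil$ rows with margins at most $11L\mu$. Then $\|u_{F_0}\|\le C\mu^{3/2}$.

Let $\mathsf M$ be restriction to $F_0$. Applying (G4) to $O_1$ gives $\|\mathsf{MR}\|\le C\mu^{-1/2}$, and hence $\|\mathsf{MR}\|_{\rm F}\le C\sqrt n$. So (C.4) gives $\|\xi'_{F_0}\|\le C\mu^{3/2}$.

Conditionally on everything except $O_1$, each $V_F$ is a uniformly random subspace of $E_I$, of dimension $q\le Cn\mu$ with a constant independent of $L$. Represent it as $P_{E_I}G\mathbb R^q$, where $G$ is a $k\times q$ Gaussian matrix. If $L$ is large, (G1) and (G2) show that, outside probability $Ce^{-cm}$, we have $\|G\|\le3\sqrt n$, $\|G^\top u\|\le\sqrt m$, and $\|((Ga)_{F_0})_-\|\ge\sqrt m/3$ for all unit $a$. Since $\|u_{F_0}\|=o(1)$, it follows that
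$$\|(\xi_{F_0})_-\|\ge c\sqrt\mu\,\|\xi\|\qquad\text{for all }\xi\in V_F.$$
For large $L$, a union bound makes this simultaneous over $F\in\mathcal S(\mu)$.

On the other hand, $\mathbf 1^\top p_I\le\sqrt n$ implies $t\le C(1+\|\xi\|)$. Since $p\ge0$,
$$\|(\xi_{F_0})_-\|\le t\|u_{F_0}\|+\|\xi'_{F_0}\|\le C\mu^{3/2}(1+\|\xi\|).$$
The two inequalities give $\|\xi\|\le C\mu$.

*Step 5: unused rows.* Now (C.3) gives $\|\mathsf Lb^\sharp\|\le C\mu$. Let $F_1,F_2$ be the rows and columns in $F$. The projection of $\mathsf Lb^\sharp$ onto $\mathbb R^{J\setminus F_2}\cap w^\perp$ equals $Gp_{F_1}/\sqrt n$. For fixed $F$, this $G$ is standard Gaussian with at least $n/3$ rows and $o(n)$ columns. By (G1) and a union bound over the $e^{o(n)}$ sets $F$, we get $\|p_{F_1}\|\le C\mu$.

With $t_\star=\sqrt n\|x\|$, the displacement is
$$p-\sqrt n\,x=\big[(t-t_\star)u+\xi+p_{F_1}\big]+\xi'+b^\flat_{I^c}.\tag{C.5}$$
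Its coordinates sum to zero and $\|u\|_1\asymp\sqrt n$, so $|t-t_\star|\le C\mu$. This proves the radius bound.

*Step 6: width.* The bracket in (C.5) has norm at most $C\mu$. It lies in one of $e^{Cn\mu}$ subspaces of dimension at most $Cn\mu$, all independent of $\mathsf g$. W.h.p. the projection of $\mathsf g$ onto each of them has norm at most $C\sqrt{n\mu}$.

Next, $\|\mathsf g^\top\mathsf R\|\le C\sqrt{n/\mu}$ w.h.p., so (C.4) with $\mathsf M=\mathsf g^\top$ gives $|\langle\mathsf g,\xi'\rangle|\le C\sqrt n\mu^{3/2}$. The last term of (C.5) is handled by Markov's inequality, since $\operatorname{wd}(\mathcal B)=o(\sqrt n\mu^{3/2})$. □

### C.2 Projection onto the approximate-equilibrium set

**Lemma C.2.** *Let $A,A'$ be any matrices and put $\mathsf D=\mathsf K_{A'-A}$. Suppose that $0<\gamma=\tau\sqrt n\le\mu^3$ and that $\mathcal N_A(\mu)$ lies within distance $\varrho\ge\mu$ of $z_A$. If $z_0\in\mathcal E_{\tau'}(A')$ and $\gamma'=\tau'\sqrt n$, the Euclidean distance from $z_0$ to $\mathcal E_\tau(A)$ is at most*
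$$\frac\varrho\gamma\Big(|\gamma'-\gamma|+|\langle\mathsf Dz_A,z_0\rangle|+\sup_{\zeta\in\mathcal N_A(\mu)}|\langle\mathsf D(\zeta-z_A),z_0\rangle|\Big).$$

*Proof.* Let $z_1$ be the projection of $z_0$ onto $\mathcal E_\tau(A)$, and suppose $D=\|z_0-z_1\|>0$. The optimality conditions give $t>0$, $\zeta\in\mathsf Z$ and $\mathsf s\ge0$ with
$$\mathsf K_A\zeta\equiv\mathsf s+\frac{z_0-z_1}{tD},\qquad\langle\mathsf K_A\zeta,z_1\rangle=\gamma,\qquad\langle\mathsf s,z_1\rangle=0.$$
Here the multiplier $t$ of the residual constraint is nonzero because $z_0\in\mathsf Z$.

Pairing with $z_1-z_A$ gives $\gamma+\Gamma_A(\zeta,\mathsf s)\le\varrho/t$. Hence $h=t\gamma/\varrho\le1$. After contraction by $h$, the error vector has norm $\gamma/\varrho\le\mu^2$, and $h\Gamma_A\le\gamma$. So $\zeta_1=z_A+h(\zeta-z_A)$ belongs to $\mathcal N_A(\mu)$.

Pairing with $z_0-z_1$, and using $\langle\mathsf K_{A'}\zeta,z_0\rangle\le\gamma'$, gives
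$$D\le t\big(\langle\mathsf K_A\zeta,z_0\rangle-\gamma\big)\le t(\gamma'-\gamma)-t\langle\mathsf Dz_A,z_0\rangle-\frac\varrho\gamma\langle\mathsf D(\zeta_1-z_A),z_0\rangle.\qquad\square$$

*Proof of Theorem 4.* Part (a) follows from Proposition C.1.

For (b), let $\varrho$ be the supremum of $\|z-z_A\|$ over $\mathcal N_{A_1}(\mu)$, a set that contains $z_{A_1}$. Take $z$ in this set, with associated $\mathsf s,e$. Identity (C.2) for $A_1$ gives $\langle z,\mathsf s\rangle\le\mu^3+2\varrho\mu^2$. Also $\mathsf K_Az\equiv\mathsf s+\tilde e$, where $\tilde e=e-\mathsf K_{A_1-A}z$. Using $\|z_A\|\le C$, skew-symmetry, and (C.2) for $A$, we obtain
$$\|\tilde e\|\le CL\mu^2(1+\varrho),\qquad\Gamma_A(z,\mathsf s)\le\mu^3+CL\varrho\mu^2.$$

Fix $L'$ large in terms of $L$, and apply Proposition C.1 to $A$ at scale $L'\mu$. Suppose $\varrho>2C_0L'\mu$. Then contraction toward $z_A$ by $h=2C_0L'\mu/\varrho$ sends $\mathcal N_{A_1}(\mu)$ into $\mathcal N_A(L'\mu)$. This forces $h\varrho\le C_0L'\mu$, a contradiction.

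Thus $\mathcal N_{A_1}(\mu)$, and likewise $\mathcal N_{A_2}(\mu)$, lies within $C_L\mu$ of $z_A$. Apply Lemma C.2 to $A_1,A_2$. Since $\langle\mathsf Dz_{A_1},z_0\rangle=\langle\mathsf Dz_{A_1},z_0-z_{A_1}\rangle$, both inner products are at most $C_L\mu\|\mathsf D\|$. The distance is therefore at most $C_L\|\mathsf D\|/\mu$, where $\|\mathsf D\|=\|A_1-A_2\|/\sqrt n$. Interchanging $A_1$ and $A_2$ completes the proof. □

## D Achievability

*Proof of Theorem 1(a).* Put $N=\lfloor T/n^2\rfloor$, $\rho^2=N/(N+\sigma^2)$ and $A'=\rho\widehat A$. Then $(A,A')$ is $\rho$-correlated, $\epsilon^2\sim\nu$, and $\mathcal E_\tau(\widehat A)=\mathcal E_{\rho\tau}(A')$. By passing to subsequences we may treat two regimes separately.

*The case $\gamma\le\nu$.* By Theorems 3 and 4(a), w.h.p. the Hausdorff distance is $(2+o(1))\theta+O(\mu)$ for any admissible $\mu\ge\gamma^{1/3}$. Taking $\mu=\nu^{1/3}$ gives the rate. If $\gamma=o(\nu)$, we can take $\mu=o(\theta)$, and $2\theta\sim(12\pi\nu)^{1/3}$ gives the constant.

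*The case $\gamma>\nu$.* Put $\mu=\gamma^{1/3}$ and $\mathsf D=\mathsf K_{A'-A}$. Then $\epsilon\le C\mu^{3/2}$ and $\theta\le C\mu$. The following bounds hold w.h.p.

First, $\|\mathsf D\|\le C\epsilon$. By Theorem 3(a) and Proposition C.1, the set $\mathcal N_A(\mu)\cup\mathcal N_{A'}(\mu)$ has diameter at most $C\mu$.

Second, $A'-A=\epsilon Z-(1-\rho)A$. Given $A$, the vector $\mathsf K_Zz_A=(-Zy,Z^\top x)$ is Gaussian with covariance at most $C/n$ times the identity. Proposition C.1 gives
$$\sup_{\zeta\in\mathcal N_A(\mu)}|\langle\mathsf Dz_A,\zeta-z_A\rangle|\le C\epsilon\mu^{3/2}+C\epsilon^2\mu\le C\epsilon\mu^{3/2}.$$
By exchangeability, the same holds with $A'$ in place of $A$.

Third, Theorem 3(b) gives
$$|\langle\mathsf Dz_A,z_{A'}\rangle|=\langle z_A,\mathsf s_{A'}\rangle+\langle\mathsf s_A,z_{A'}\rangle=\frac1n\sum_{l\text{ switching}}\mathfrak m_l\mathfrak m_l'\le C\epsilon^2.$$

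For $z_0\in\mathcal E_{\rho\tau}(A')$ and $\zeta\in\mathcal N_A(\mu)$, expand
$$\langle\mathsf Dz_A,z_0\rangle=\langle\mathsf Dz_A,z_{A'}\rangle+\langle\mathsf Dz_{A'},z_0-z_{A'}\rangle+\langle\mathsf D(z_A-z_{A'}),z_0-z_{A'}\rangle,$$
$$\langle\mathsf D(\zeta-z_A),z_0\rangle=-\langle\mathsf Dz_A,\zeta-z_A\rangle+\langle\mathsf D(\zeta-z_A),z_0-z_A\rangle.$$
Every term is $O(\epsilon\mu^{3/2})$, as is $(1-\rho)\gamma$. Lemma C.2 bounds the distance from $z_0$ to $\mathcal E_\tau(A)$ by $C\epsilon\mu^{-1/2}\le C\mathfrak r$. The argument with the two games and their tolerances interchanged is identical. □

## E Adaptive Lower Bound

### E.1 Uncertainty in the small singular directions

Write $A=\rho M+\epsilon Z$, where $M,Z$ are independent Gaussian games and $\theta=(3\pi\epsilon^2/2)^{1/3}$ is admissible. In this subsection unprimed quantities belong to $M$, and primed ones belong to $A$. For an absolute constant $L_1$ chosen below, put
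$$U=U(L_1\theta),\qquad d=\dim U=\lceil L_1n\theta\rceil,\qquad\chi=P_UZw.$$

**Lemma E.1.** *There are absolute constants $L_1,c_1>0$ with the following property. Let $\mathcal F$ be a $\sigma$-field for which $M$ is measurable. Suppose that $\chi$ is conditionally Gaussian given $\mathcal F$, and that w.h.p. its conditional covariance has at least $d/2$ eigenvalues of size at least $1/2$. Then every $\mathcal F$-measurable $\widehat y$ satisfies $\|\widehat y-y'\|_1\ge c_1\theta$ w.h.p.*

*Proof.* For a set $F$ of actions, let $W_F\subseteq U$ be spanned by $P_U\mathbf 1$, the vectors $P_Ue_i$ for rows $i\in F$, and the vectors $P_UBe_j$ for columns $j\in F$. By Theorem 3(b) and Cauchy–Schwarz, w.h.p. the switching set belongs to $\mathcal S(C\theta)$. This family is determined by $M$. W.h.p. it has at most $e^{C_1n\theta}$ members, each of size at most $C_1n\theta$, where $C_1$ does not depend on $L_1$.

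*A small-ball bound.* Choose $L_1$ large enough that $\dim W_F\le d/4$ for all these sets. Each $W_F$ is then orthogonal to a subspace of $U$, of dimension at least $d/4$, on which the conditional covariance is at least $1/2$. For any $\mathcal F$-measurable $a\in U$, Anderson's inequality and the lower tail of a chi-square variable give
$$\mathbb P\big(\operatorname{dist}(\chi,a+W_F)\le\sqrt d/10\mid\mathcal F\big)\le e^{-cd}.$$
Increase $L_1$ so that $cd\ge2C_1n\theta$. A union bound shows that, w.h.p., the true switching set $F$ satisfies
$$\operatorname{dist}(\chi,a+W_F)>\sqrt d/10.\tag{E.1}$$

*From $\ell_1$ to Euclidean accuracy.* Fix a small $\delta>0$. Define $\check y$ by clipping each coordinate of $\widehat y-y$ to $[-L_2\theta/n,L_2\theta/n]$ and adding $y$ back. If the constant $L_2$ is large in terms of $\delta$, Theorem 3(a) gives, w.h.p.,
$$\|\check y-y'\|\le\Big(\frac{2L_2\theta}n\|\widehat y-y'\|_1\Big)^{1/2}+\frac{\delta\theta}{2\sqrt n}.$$
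With $c_1=\delta^2/(8L_2)$, the inequality $\|\widehat y-y'\|_1<c_1\theta$ therefore implies $\|\check y-y'\|\le\delta\theta/\sqrt n$.

*The equilibrium equations.* The vector $Ay'$ is constant on $I'$, and $U\subseteq\mathbb R^I$. Since $A=\rho B+\rho v\mathbf 1\mathbf 1^\top+\epsilon Z$,
$$P_U\big(\epsilon Zy'+\rho B_{IJ}y'_J\big)\in W_F.$$
Take $a=-\rho P_UB_{IJ}\check y_J/(\epsilon\|y\|)$, which is $\mathcal F$-measurable. Lemma A.3(iii) gives $\|P_UB_{IJ}\|\le Cd/\sqrt n$. If $\|\widehat y-y'\|_1<c_1\theta$, then outside probability $o(1)$,
$$\operatorname{dist}(\chi,a+W_F)\le\frac{\|Z\|\|y'-y\|}{\|y\|}+\frac{Cd}{\sqrt n}\frac{\|\check y-y'\|}{\epsilon\|y\|}\le C\sqrt n\,\theta+C\delta\sqrt{L_1d}.$$
The first term is $o(\sqrt d)$. For small $\delta$ this contradicts (E.1). □

Let $P$ be the orthogonal projection, in the Frobenius inner product, onto $\mathcal U=\{aw^\top:a\in U\}$. Thus $PZ=\chi w^\top$. By Lemma A.3 and Cauchy–Schwarz, w.h.p. every set $\mathcal H$ of at most $\kappa n^2$ entries satisfies
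$$\sum_{(i,j)\in\mathcal H}\|P(e_ie_j^\top)\|_{\rm F}^2=\sum_{(i,j)\in\mathcal H}\|P_Ue_i\|^2w_j^2\le\frac{Cd}n\Big(|\mathcal H|\,n\sum_jw_j^4\Big)^{1/2}\le C\sqrt\kappa\,d.\tag{E.2}$$

### E.2 A more informative experiment

Fix a small constant $\kappa$ and let $N=\lceil T/(\kappa n^2)\rceil$. Prepare an infinite list of observations for each entry. Show the learner the first $N$ observations in every list, together with the noise terms of all later observations. When it requests observation $N+1$ of an entry, disclose that entry exactly. The set $\mathcal H$ of disclosed entries has size at most $\kappa n^2$.

Let $\mathcal F$ be generated by everything shown and by the learner's randomness. The report $\widehat C$ is $\mathcal F$-measurable. Let $M_1$ be the matrix of means of the first $N$ observations, scaled to unit variance. Then
$$A=\rho_1M_1+\epsilon_1Z_1,\qquad\epsilon_1^2=1-\rho_1^2=\frac{\sigma^2}{\sigma^2+N}\sim\kappa\nu,$$
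where $Z_1$ is a Gaussian game independent of the initial information. Each disclosure is decided from information already shown. By induction over disclosures, the entries of $Z_1$ outside $\mathcal H$ are independent standard normals given $\mathcal F$.

### E.3 Small tolerances

*Proof of Theorem 1(b) for $\gamma\le c_0\nu$.* Apply Section E.1 with $M=M_1$. Given $\mathcal F$, the vector $\chi$ is Gaussian with covariance at most the identity. By (E.2), the trace of this covariance is w.h.p. at least $3d/4$ when $\kappa$ is a small absolute constant. At least $d/2$ eigenvalues are then at least $1/2$, so Lemma E.1 applies with $\theta\asymp\nu^{1/3}$.

Let $\widehat y$ be the column strategy of a measurably chosen point of $\widehat C$. By Lemma E.1 and Theorem 4(a), w.h.p.
$$d_{\rm H}\big(\widehat C,\mathcal E_\tau(A)\big)\ge c_1\theta-C(c_0\nu)^{1/3}.$$
For a sufficiently small absolute constant $c_0$, this is at least $c\nu^{1/3}\ge c\,\mathfrak r$. □

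### E.4 Large tolerances

*Proof of Theorem 1(b) for $\gamma>c_0\nu$.* Put $\mu=\gamma^{1/3}$. We use Section E.2 with a new constant $\kappa$, chosen last. The constants below do not depend on $\kappa$ until that choice is made.

*Step 1: a resampling that moves the whole set.* Let $M$ be the standardized mean of the first $N_0$ observations of each entry, and write $A=\rho_0M+\epsilon_0Z$. Choose $N_0$ so that $\theta_0=(3\pi\epsilon_0^2/2)^{1/3}\sim L_0\mu$, where $L_0$ is a large absolute constant. For small $\kappa$ we have $N_0\le N$, so $M$ is $\mathcal F$-measurable and $\epsilon_1\le\epsilon_0$. Define $U,d,P$ from $M$ as in Section E.1. Note that $\epsilon_0\sqrt d\asymp\sqrt n\mu^2$.

Let $W$ be an independent Gaussian game and set
$$A^t=A+\epsilon_0\big((\cos t-1)PZ+\sin t\,PW\big),\qquad0\le t\le\pi/2.$$
Each $A^t$ is a Gaussian game. By rotation invariance of $(PZ,PW)$, the law of $(A^t,A^{t+\psi})$ does not depend on $t$.

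The matrix $A^{\pi/2}$ is determined by $(M,Z-PZ,W)$, and $\chi$ is standard Gaussian given this triple. Lemma E.1 shows that the equilibria of $A$ and $A^{\pi/2}$ are w.h.p. at least $c_1\theta_0$ apart. For large $L_0$, Theorem 4(a) then gives, w.h.p.,
$$d_{\rm H}\big(\mathcal E_\tau(A),\mathcal E_\tau(A^{\pi/2})\big)\ge\mu.\tag{E.3}$$

*Step 2: one short rotation.* Let $m=\lceil\epsilon_0/(\kappa\epsilon_1)\rceil$ and $\psi=\pi/(2m)$. For $1\le j\le m$, put
$$D_j=d_{\rm H}\big(\mathcal E_\tau(A^{(j-1)\psi}),\mathcal E_\tau(A^{j\psi})\big).$$
W.h.p. $\|PZ\|_{\rm F},\|PW\|_{\rm F}\le2\sqrt d$. The whole path then stays within $C\sqrt n\mu^2$ of $A$, and each step has norm at most $C\sqrt n\mu^2/m$. Theorem 4(b) gives $D_j\le C_2\mu/m$ for all $j$ simultaneously.

By (E.3), $\sum_jD_j\ge\mu$. So at least a fraction $1/(2C_2)$ of the $D_j$ are at least $\mu/(2m)$. These variables are identically distributed, and hence
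$$\mathbb P\big(D_1\ge\mu/(2m)\big)\ge\frac1{2C_2}-o(1).\tag{E.4}$$

*Step 3: imitation on undisclosed entries.* Let $Q$ set the entries in $\mathcal H$ to zero, and let $P'$ be the orthogonal projection onto $Q\mathcal U$. Both maps are $\mathcal F$-measurable. They agree on $\mathcal U$, so $\operatorname{tr}(PP')=\operatorname{tr}(PQ)$. By (E.2), w.h.p.
$$\operatorname{tr}\big((P-P')^2\big)\le2\big(d-\operatorname{tr}(PQ)\big)\le C\sqrt\kappa\,d.$$
Gaussian concentration gives $\|(P-P')W\|_{\rm F}\le C\kappa^{1/4}\sqrt d$ w.h.p.

Define $\phi\in(0,\pi/2)$ by $\epsilon_1\sin\phi=\epsilon_0\sin\psi$, so that $\psi\le\phi\le C\kappa$. Set
$$\widetilde A=A+\epsilon_1\big((\cos\phi-1)P'Z_1+\sin\phi\,P'W\big).$$
The range of $P'$ consists of matrices supported outside $\mathcal H$. Therefore $\widetilde A$ and $A$ have the same conditional law given $\mathcal F$. Moreover, w.h.p.
$$\|\widetilde A-A^\psi\|\le\epsilon_0\psi\Big(\|(P-P')W\|_{\rm F}+\psi\|PZ\|_{\rm F}+\phi\|P'Z_1\|_{\rm F}\Big)\le\frac{C\kappa^{1/4}\sqrt n\mu^2}m.$$
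Now fix $\kappa$ small enough that Theorem 4(b) gives $d_{\rm H}(\mathcal E_\tau(\widetilde A),\mathcal E_\tau(A^\psi))\le\mu/(4m)$ w.h.p. Together with (E.4), this yields
$$\mathbb P\Big(d_{\rm H}\big(\mathcal E_\tau(A),\mathcal E_\tau(\widetilde A)\big)\ge\frac\mu{4m}\Big)\ge\frac1{2C_2}-o(1).$$

The pairs $(\widehat C,A)$ and $(\widehat C,\widetilde A)$ have the same law. By the triangle inequality,
$$\mathbb P\Big(d_{\rm H}\big(\widehat C,\mathcal E_\tau(A)\big)\ge\frac\mu{8m}\Big)\ge\frac1{4C_2}-o(1).$$
Finally, $m\le C\sqrt{\gamma/\nu}$, so $\mu/(8m)\ge c\,\nu^{1/2}\gamma^{-1/6}\ge c\,\mathfrak r$. Splitting a general sequence between Sections E.3 and E.4 completes the proof of Theorem 1. □
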